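# Dimension-Free Representation Theorems for ReLU Networks Beyond the Monte Carlo Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study square-loss approximation on a Euclidean ball for the class $\mathcal G_K$ of functions whose Fourier transform has a finite moment of order $1/K$. For ReLU networks with $N$ units, the known bounds that are uniform in the input dimension stop at the Monte Carlo rate $1/N$. We show that depth gives a polynomial gain over this rate, with constants independent of the dimension. Up to logarithmic factors:

1. For every input distribution, $N$ units in $D>K/2$ layers achieve loss $N^{-1}D^{-4/(5K)}$. For well-spread distributions, which include all rotation-invariant ones, they achieve $N^{-1}D^{-1/K}$.
2. No choice of depth improves on $N^{-1-1/K}$. This is therefore the exact dimension-free rate of $\mathcal G_K$ under the uniform distribution.
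3. Among sparse networks whose first layer has moderate precision, the rate $N^{-1}D^{-1/K}$ is optimal at every depth from polylogarithmic to linear.

The main tool is a network that adds up many more cosines than it has units, by storing them in the conjugates of a Pisot number.

## 1 Introduction

Barron [1] showed that a function with a finite first Fourier moment can be approximated by $N$ sigmoidal units with square loss $O(1/N)$, whatever the input dimension $d$. His proof writes the function as an expectation and spends one unit on each sample.

Bresler and Nagaraj [2] brought depth into this argument. They considered the classes $\mathcal G_K$, in which only the moment of order $1/K$ is finite, and produced high frequencies by composing triangle waves as in [3]. For $D\le K$ layers and any input distribution on a ball, they obtained loss of order $(D/N)^{D/K}$. Their bound saturates at $1/N$, and they asked whether more than $K$ layers give a faster rate [2, Remark 2]. Working on the cube with a different prefactor, Liao and Ming [4] obtained the sharp rate $N^{-2D/K}$ for $D\le K/2$. Liao, Ming and Yu [5] extended this to $L^p$ and uniform approximation. These bounds also saturate at $1/N$. So does the bound of Song, Ko and Hong [6] for narrow networks of linear depth, which needs only a logarithmic moment.

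Faster rates are known when $d$ is fixed [7, 8, 9]. The closest such result is due to Ma and Yang [10], who obtain square loss $N^{-1-2/(Kd)}$, up to logarithms, with deep ReLU networks having $N$ parameters. In all of these bounds the gain in the exponent vanishes as $d$ grows. To our knowledge, no exponent larger than $1$ was known to hold for $\mathcal G_K$ uniformly in $d$, at any depth.

In this paper we obtain such exponents. Under the uniform distribution on the ball, we show that the best dimension-free exponent is exactly $1+1/K$. For arbitrary distributions we obtain $1+4/(5K)$. We also quantify how the gain builds up with the depth.

**Organization.** Section 2 sets up the problem, Section 3 describes the ideas and their sources, and Section 4 states the theorems. Section 5 collects the building blocks. Sections 6 and 7 prove the main upper bound and the lower bounds. The remaining proofs are in Appendix A.

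## 2 Notation and Problem Setup

**Notation.** Write $\sigma(t)=\max(0,t)$ and $\log=\log_2$. A network consists of layers of units. Each unit applies $\sigma$ to an affine function of the preceding layer, and the output is a linear combination of the last layer. An *$(N,D)$-network* has at most $N$ units in total and at most $D$ layers. The *size* of a network is its number of units plus its number of nonzero weights outside the first layer.

Since $t=\sigma(t)-\sigma(-t)$, storing a number or carrying it through one layer adds $O(1)$ to the size. We use this freely when composing and adding networks.

**The representation problem.** Let $\mu$ be a probability measure on $B_d(r)=\{x\in\mathbb R^d:\|x\|\le r\}$, where $\|\cdot\|$ is the Euclidean norm. The loss of $\hat f$ is $\|f-\hat f\|_\mu^2=\int(f-\hat f)^2d\mu$. We call $\mu$ *well-spread* if
$$\mu\{x:|\langle v,x\rangle|>tr/\sqrt d\}\le 2e^{-t^2/2}\qquad\text{for all unit vectors }v\text{ and all }t>0 .$$
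Every rotation-invariant measure on $B_d(r)$ is well-spread, by concentration on the sphere. So is every centered product measure on the inscribed cube, by Hoeffding's inequality.

**Fourier norms.** As in [2], $f:\mathbb R^d\to\mathbb R$ is the inverse Fourier transform of a finite complex measure $F$. With $\nu=(2\pi)^{-d}|F|$ and a suitable phase $\theta(\xi)$,
$$f(x)=\int\cos(\langle\xi,x\rangle+\theta(\xi))\,\nu(d\xi).\tag{1}$$
Let $C_f^\alpha=\int\|\xi\|^\alpha\nu(d\xi)$. For real $K\ge1$, put
$$\|f\|_K=C_f^0+r^{1/K}C_f^{1/K},\qquad \mathcal G_K=\{f:\|f\|_K<\infty\}.$$
By rescaling $x$, we may take $r=1$ in all proofs.

## 3 Using Depth to Share Units Between Samples

Drawing $M$ frequencies from (1) gives loss $1/M$. We get below $1/N$ by evaluating $M\gg N$ samples with $N$ units. Three ideas are involved.

1. **One real number carries many samples.** Let a monic integer polynomial have one large root $\beta$ and many small roots $z$. For every integer polynomial $V$,
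$$V(\beta)\equiv-\sum_zV(z)\pmod 1 .$$
We assign one sample to each conjugate pair of small roots. Arithmetic on the single number $V(\beta)$ then acts on all these samples at once. Their sum is read off by one reduction modulo $1$, which is a deep triangle wave.
2. **Multiplication by a bit is cheap.** A ReLU network multiplies a number of any precision by a binary digit using two units. We therefore replace $x$ by the digits of $k$ random projections. For a frequency of norm $\omega$, this changes the phase by about $\omega/\sqrt k$, whatever $d$ is.
3. **Few samples need many projections.** We telescope over $k=\omega^2,2\omega^2,4\omega^2,\dots$. The later terms cost more per sample, but they have smaller variance.

For well-spread $\mu$, the digits of $x$ can be used in place of projections. Frequencies of norm $\omega$ are then handled with loss about $N^{-1}\min(1,\omega^2/D)$. Their squared mass is at most of order $\omega^{-2/K}$. The worst case is $\omega=\sqrt D$, which gives $N^{-1}D^{-1/K}$.

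The congruence in Item 1 is the classical property of Pisot numbers [11]. Encoding a complex vector as an integer polynomial, by interpolation and rounding, is used in homomorphic encryption [12]. The use of depth to unpack high-precision weights goes back to [13], and was applied to approximation in [14]. The random projections are the sketches of [15], and Item 3 is multilevel Monte Carlo [16, 17].

## 4 Main Results

**Theorem 1.** *Let $K\ge1$ and $f\in\mathcal G_K$, and let $\mu$ be any probability measure on $B_d(r)$. For all integers $N\ge2$ and $K/2<D\le N$, there is an $(N,D)$-network $\hat f$ with*
$$\|f-\hat f\|_\mu^2\le A_K\|f\|_K^2\,\frac{(\log N)^c}{N\,D^{4/(5K)}} .$$
*If $\mu$ is well-spread, there is one with*
$$\|f-\hat f\|_\mu^2\le A_K\|f\|_K^2\,\frac{(\log N)^c}{N\,D^{1/K}} .$$
*The constant $c$ is universal, and $A_K$ depends only on $K$.*

The proof is in Section 6. At $D=N$, the second bound is optimal up to the logarithm.

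**Theorem 2.** *Let $K\ge1$, $N\ge1$ and $d=4N$, and let $\mu$ be uniform on $B_d(r)$. There is a nonzero $f\in\mathcal G_K$ such that every network $\hat f$ with at most $N$ units in its first layer, of any depth, satisfies*
$$\|f-\hat f\|_\mu^2\ge 2^{-14}\,\|f\|_K^2\,N^{-1-1/K}.$$

At intermediate depths we prove optimality within a class of networks that contains our construction. Call an $(N,D)$-network *lean* if its size is at most $N$ and its first-layer weights and biases lie in
$$\mathbb G_N=2^{-\lambda}\mathbb Z\cap[-2^\lambda,2^\lambda],\qquad\lambda=\lceil\log^2(Nd)\rceil .$$
Its other parameters are arbitrary real numbers.

**Theorem 3.** *Let $r=1$, and let $N$ be large enough in terms of $K$.*

*(a) If $(\log N)^c\le D\le N$, the networks in Theorem 1 can be taken lean.*

*(b) For each $1\le D\le N$, there are $d$, a well-spread $\mu$ on $B_d(1)$ and a nonzero $f\in\mathcal G_K$ such that every lean $(N,D)$-network satisfies*
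$$\|f-\hat f\|_\mu^2\ge\frac{B_0\,\|f\|_K^2}{N\,D^{1/K}(\log N)^4},$$
*where $B_0>0$ is universal.*

At bounded depth, the logarithm in Theorem 1 hides any gain. A simpler argument, which combines Makovoz's variance reduction [7] with a Gaussian covering bound, shows that a small gain remains.

**Theorem 4.** *Let $f$ and $\mu$ be as in the first part of Theorem 1, and fix $D>K/2$. For every $N\ge2$, there is an $(N,D)$-network with*
$$\|f-\hat f\|_\mu^2\le\frac{A_{K,D}\,\|f\|_K^2}{N(\log N)^{1/K-1/(2D)}},$$
*where $A_{K,D}$ depends only on $K$ and $D$.*

**Remark 1.** The upper and lower bounds of [2] have the prefactor $C_f^0\|f\|_K$. By Cauchy–Schwarz, $\|f\|_{2K}^2\le2C_f^0\|f\|_K$. So we may apply Theorems 1 and 4 with $2K$ in place of $K$ and keep that prefactor. For every $\mu$ and every $K<D\le N$, this gives the rates
$$\frac{(\log N)^c}{N\,D^{2/(5K)}}\qquad\text{and, for fixed }D,\qquad\frac1{N(\log N)^{1/(2K)-1/(2D)}} .$$
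The question in [2, Remark 2] therefore has a positive answer for every $D>K$.

**Remark 2.** Two gaps remain. For the worst distribution $\mu$, we only place the optimal exponent between $1+4/(5K)$ and $1+1/K$. For networks that are not lean, we do not know whether $N^{-1}D^{-1/K}$ is optimal when $D\ll N$. Also, as in [14], the networks of Theorem 1 have very large and very precise weights, and we make no claim about training them.

## 5 Technical Results

The networks in this section will be used as components, so here the size also counts their first-layer weights. All implied constants in this section are universal. The lemmas are proved in Appendix A.

### 5.1 Triangle Waves and Binary Digits

Let $\tau(t)=\operatorname{dist}(t,\mathbb Z)$. The first two lemmas are standard; see [2, 3] and [13], respectively.

**Lemma 1.** *For integers $m\ge2$ and $D\ge1$, a network with $D$ layers of $O(m)$ units computes $\tau$ on $[-m^D,m^D]$. In particular, for $A\ge2$, depth and size $O(\log A)$ suffice on $[-A,A]$.*

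**Lemma 2.** *For each integer $B\ge1$ there are networks $\Phi_\eta$, $\eta>0$, of depth $O(B)$ and size $O(B^2)$ with the following property. For each $y\in[0,2^B)$ and all sufficiently small $\eta$, the output $\Phi_\eta(y)$ lists the $B$ binary digits of $\lfloor y\rfloor$.*

Like [2], we use an unbiased piecewise linear estimator of a cosine. Put $\Lambda(t)=2\pi\tau(t/2\pi)$, let $U$ be uniform on $[0,2\pi)$, and define
$$\Gamma(t)=\Gamma(t;\theta,U)=-\tfrac\pi2\cos(\theta-U)\,\Lambda(t+U).$$
The function $\Lambda$ is even and $2\pi$-periodic, and $\frac1{2\pi}\int_{-\pi}^\pi|v|\cos v\,dv=-\frac2\pi$. Hence
$$\mathbb E_U\Gamma(t)=\cos(t+\theta),\qquad|\Gamma(t)|\le\tfrac{\pi^2}2,\qquad|\Gamma(t)-\Gamma(t')|\le\tfrac\pi2|t-t'|.\tag{2}$$

### 5.2 Storing a Vector in One Number

**Lemma 3.** *Let $L\ge1$, $n=2L+2$ and $Q\ge2n$ be integers. There are a real number $\beta$ and a set $Z$ of $n$ complex numbers, closed under conjugation and containing at least $L$ nonreal conjugate pairs, such that:*

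1. *$V(\beta)+\sum_{z\in Z}V(z)$ is an integer for every $V\in\mathbb Z[T]$.*
2. *If $|y_z|\le Q$ and $y_{\bar z}=\overline{y_z}$ for all $z\in Z$, then some $a\in\mathbb Z[T]$ satisfies*
$$|a(z)-y_z|\le n/Q\quad(z\in Z),\qquad|a(\beta)|\le Q^{6n}.$$

### 5.3 Summing Many Cosines

The next lemma is the core of the construction. It handles the cosines in groups of $L$ and pays once for each group.

**Lemma 4.** *Let $M$, $L$ and $m_1\ge\dots\ge m_p$ be positive integers, and put $S=m_1+\dots+m_p$. Let $R\ge\max(32,M,L,S)$ be an integer. For $j\le M$ and $u\le p$, let $\phi_{ju}$ be a real affine function of $b_1,\dots,b_{m_u}$ whose coefficients, including the constant term, are at most $R$ in absolute value. For real $\theta_j$, put*
$$h(b)=\frac1M\sum_{j=1}^M\cos\Big(\theta_j+\sum_{u=1}^p\phi_{ju}(b)\Big).$$
*There is a network of*
$$\text{depth }O(pL\log^2R)\quad\text{and size }O\big(S\lceil M/L\rceil\log R+pL\log^2R\big)$$
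*whose output is within $1/R$ of $h(b)$ at every $b\in\{0,1\}^{m_1}$ with $\max_{j,u}|\phi_{ju}(b)|\le\frac12$.*

## 6 Proof of Theorem 1

We prove Theorem 3(a) at the same time. In this section $C$ and $O(\cdot)$ hide constants depending only on $K$. We put $\ell=\lceil\log N\rceil$, and $\tilde O(\cdot)$ also hides a universal power of $\ell$. Let $\kappa=2$ when proving the bound for well-spread $\mu$, and $\kappa=5/2$ when proving the general bound. We first treat bounded frequencies.

**Proposition 1.** *Let $N$ be large in terms of $K$, let $1\le D\le N$, and let $\omega\in[1,2N^K]$ be a power of two. Suppose $h(x)=\mathbb E\cos(\langle\xi,x\rangle+\theta)$ for a random pair $(\xi,\theta)$ with $\|\xi\|\le\omega$. Then some network $\hat h$ of size $\tilde O(N)$ and depth $\tilde O(D)$, with first-layer parameters in $\mathbb G_N$, satisfies*
$$\|h-\hat h\|_\mu^2\le C\ell\varepsilon,\qquad\text{where }\varepsilon=N^{-1}\min(1,\omega^\kappa/D).$$

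### 6.1 Reductions and Direct Sampling

**Scheme of the proof.** In each case we define a random function $\tilde h$ and a *good event*. The event depends on our random choices and on an independent point $x\sim\mu$. We verify three properties:

- $\mathbb E\|h-\tilde h\|_\mu^2\le C\ell\varepsilon$.
- The good event has probability at least $1-CN^{-2}$.
- For each outcome of our choices, a network of the required form is within $C/N$ of $\tilde h(x)$ at every good $x$, provided its copies of $\Phi_\eta$ return the correct digits.

These properties suffice. Since $\varepsilon\ge N^{-2}$, we can fix an outcome with
$$\|h-\tilde h\|_\mu^2+\mu\{x\text{ is not good}\}\le C\ell\varepsilon .$$
By Lemma 2 and dominated convergence, we can then choose $\eta$ so that the digits are correct for all good $x$ outside a set of measure $N^{-2}$. Clipping the output to $[-1,1]$ takes one more layer. Since $|h|\le1$, the clipped network has loss at most $C\ell\varepsilon$.

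A *sample* is an independent copy of $(\xi,\theta,U)$, with $U$ independent of $(\xi,\theta)$.

**Direct terms.** Consider $\Gamma(\langle v,x\rangle)$ with $\|v\|_\infty\le\omega\sqrt d$. For large $N$ we have $2^\lambda\ge(Nd)^{K+1}$, so rounding the entries of $v$ to $\mathbb G_N$ changes $\langle v,x\rangle$ by at most $1/N$. The first layer stores the rounded inner product. By Lemma 1 and (2), a further $O(\ell)$ in size and depth gives $\Gamma(\langle v,x\rangle)$ to within $C/N$ wherever $|\langle v,x\rangle|\le N^{K+1}$. An average of $N$ such terms thus has size $O(N\ell)$ and depth $O(\ell)$.

If $\omega^\kappa\ge D$, let $\tilde h$ be the average of $\Gamma(\langle\xi,x\rangle)$ over $N$ samples, and let every $x$ be good. By (2), the expected loss is $O(1/N)=O(\varepsilon)$. From now on we assume $\omega^\kappa<D$. In particular, $\omega\le\sqrt N$.

### 6.2 Well-Spread Measures

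Here $\omega^2<D$. Integrating the tail bound gives $\int\langle\xi,x\rangle^2d\mu\le4\omega^2/d$.

**Large dimension.** Suppose $d\ge D$. Let $\tilde h$ be $h(0)$ plus the average of $\Gamma(\langle\xi,x\rangle)-\Gamma(0)$ over $N$ samples. By (2), this is unbiased and has expected loss at most $C\omega^2/(dN)\le C\varepsilon$. It consists of direct terms and a constant, so every $x$ is good.

**Small dimension.** Suppose $d<D$. Put
$$\rho=\max(1,\omega/\sqrt d),\qquad M=\Big\lceil\frac{ND}{d\rho^2}\Big\rceil\le N^2,\qquad L=\lceil D/\rho\rceil .$$
Note that $d\rho^2=\max(d,\omega^2)<D$. Using $M$ samples, define
$$\tilde h(x)=h(0)+\frac1M\sum_{j=1}^M\big[\cos(\langle\xi_j,x\rangle+\theta_j)-\cos\theta_j\big].$$
This is unbiased, and
$$\mathbb E\|h-\tilde h\|_\mu^2\le\frac{4\min(1,\omega^2/d)}M\le\frac{4\omega^2}{ND}=4\varepsilon .$$
The good event is that $|\langle\xi_j,x\rangle|\le3\ell\rho$ for all $j$. It fails with probability at most $2N^2e^{-9\ell^2/2}\le2N^{-2}$.

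The first layer stores the coordinates of $x$. Let $B=3\ell$, and use Lemma 2 to extract the $B+2$ digits of each $\lfloor2^B(x_i+1)\rfloor$. This takes size $\tilde O(d)$. The vector with entries $\bar x_i=2^{-B}\lfloor2^B(x_i+1)\rfloor-1$ is an affine function of these digits, and
$$|\langle\xi_j,\bar x-x\rangle|\le\omega\sqrt d\,2^{-B}\le N^{-2}.$$
Apply Lemma 4 with
$$p=\lceil8\ell\rho\rceil,\qquad\phi_{ju}=\langle\xi_j,\bar x\rangle/p,\qquad m_u=d(B+2),\qquad R=N^8 .$$
At a good $x$ every $|\phi_{ju}|$ is at most $\frac12$. After adding a constant, the output is therefore within $2N^{-2}$ of $\tilde h(x)$.

We have $S=\tilde O(d\rho)$, $\lceil M/L\rceil\le\lceil N/(d\rho)\rceil$ and $d\rho\le N$. Also $pL=\tilde O(D)$. So the size is $\tilde O(N)$ and the depth is $\tilde O(D)$.

### 6.3 Arbitrary Measures

Here $\omega^{5/2}<D$. The indices $k$ and $m$ range over powers of two. Let $k_*$ be the largest power of two not exceeding $D/\sqrt\omega$. Then $\omega^2\le k_*\le N$.

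**Random projections.** Let $g_1,\dots,g_{k_*}$ be independent and uniform on $\{\pm1\}^d$, and put
$$y_i=\langle g_i,x\rangle,\qquad t_k=t_k(\xi,x)=\frac1k\sum_{i\le k}\langle g_i,\xi\rangle\,y_i .$$
For fixed $\xi$ and $x$, the summands are independent with mean $\langle\xi,x\rangle$. Each is a product of two sub-Gaussian variables, so it has subexponential norm $O(\omega)$. The resulting variance bound and Bernstein's inequality [18, Chapter 2] give
$$\mathbb E(t_k-\langle\xi,x\rangle)^2\le\frac{C\omega^2}k,\qquad\mathbb P\Big(|t_k-\langle\xi,x\rangle|>\frac{C_0\ell\omega}{\sqrt k}\Big)\le2N^{-10}\tag{3}$$
for a large enough universal $C_0$.

**The multilevel estimator.** Define
$$\Delta_{\omega^2}=\cos(t_{\omega^2}+\theta),\qquad\Delta_k=\cos(t_k+\theta)-\cos(t_{k/2}+\theta)\quad(\omega^2<k\le k_*),$$
$$\Delta_\infty=\Gamma(\langle\xi,x\rangle)-\Gamma(t_{k_*}).$$
Conditionally on $x$ and the $g_i$, the expectations of these terms add up to $h(x)$, by telescoping and (2). By (2) and (3),
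$$\mathbb E\Delta_k^2\le C\omega^2/k,\qquad\mathbb E\Delta_\infty^2\le C\omega^2/k_* .$$
For $k=\omega^2$, the first bound holds because $|\Delta_k|\le1$.

Average each $\Delta_k$ over
$$M_k=\Big\lceil\frac{ND}{k\sqrt\omega}\Big\rceil\le N^2$$
fresh samples, and average $\Delta_\infty$ over $N$ fresh samples. Let $\tilde h$ be the sum of these averages. Their conditional variances add, so
$$\mathbb E\|h-\tilde h\|_\mu^2\le\sum_k\frac{C\omega^2}{kM_k}+\frac{C\omega^2}{k_*N}\le\frac{C\ell\,\omega^{5/2}}{ND}=C\ell\varepsilon .$$

**Randomized digits.** Let $B=3\ell$, and let $W_1,\dots,W_{k_*}$ be independent and uniform on $\{0,\dots,2^{3B}-1\}$. Put $Y_i=\lfloor2^By_i\rfloor+W_i$, and let $b_{il}$, for $0\le l<3B$, be the binary digits of $Y_i\bmod2^{3B}$. Conditionally on $x$, the $g_i$ and the samples, these digits are independent fair bits. Define
$$\bar y_i=2^{-B}\Big(\sum_l2^lb_{il}-W_i\Big),\qquad\bar t_k=\frac1k\sum_{i\le k}\langle g_i,\xi\rangle\,\bar y_i .$$
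With the digits ordered by $i$, the quantity $\bar t_k$ is an affine function of the first $3Bk$ of them.

**Splitting the phase.** For $m>\omega$, put $\psi_m=\bar t_m-\bar t_{m/2}$. The remaining term $\bar t_\omega$ may be of order $\omega$, but only its value modulo $2\pi$ matters. For $i\le\omega$, choose $\alpha_{il}\in[-\pi,\pi)$ congruent modulo $2\pi$ to $\omega^{-1}\langle g_i,\xi\rangle2^{l-B}$, which is the coefficient of $b_{il}$ in $\bar t_\omega$. Put
$$\psi_\omega=\sum_{i\le\omega}\sum_l\alpha_{il}\big(b_{il}-\tfrac12\big).$$
There is then a constant $\alpha$, depending on our random choices but not on $x$, such that
$$\bar t_k\equiv\alpha+\sum_{\omega\le m\le k}\psi_m\pmod{2\pi}\qquad(\omega\le k\le k_*).\tag{4}$$
The $\alpha_{il}$ do not depend on the $W_i$, and there are $9\ell\omega$ of them. After enlarging $C_0$, Hoeffding's inequality gives
$$\mathbb P\big(|\psi_\omega|>C_0\ell\sqrt\omega\big)\le2N^{-10}.\tag{5}$$

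**The good event.** We require the following for every sampled $\xi$, every $i\le k_*$ and every $m\le k_*$:

1. $|y_i|\le N$ and $|\langle g_i,\xi\rangle|\le N$.
2. $0\le Y_i<2^{3B}$.
3. $|t_m-\langle\xi,x\rangle|\le C_0\ell\omega/\sqrt m$ and $|\psi_\omega|\le C_0\ell\sqrt\omega$.

Each inequality in Item 1 fails with probability at most $2e^{-N/2}$, by Hoeffding's inequality and $\omega\le\sqrt N$. Given $|y_i|\le N$, Item 2 fails with probability at most $(2^BN+1)2^{-3B}\le2N^{-5}$. Item 3 is covered by (3) and (5). There are $O(\ell N^2)$ samples, so the total failure probability is $O(N^{-2})$.

On the good event, Lemma 2 applied to $2^By_i+W_i$ produces the digits $b_{il}$. Moreover $|\bar y_i-y_i|\le N^{-3}$, so $|\bar t_m-t_m|\le N^{-2}$. Together with Item 3, this gives a universal $C_1$ such that
$$|\psi_m|\le C_1\ell\omega/\sqrt m\qquad(\omega\le m\le k_*).\tag{6}$$
By Item 1, the coefficients of each $\psi_m$ are $O(N2^{2B})=O(N^7)$.

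**The network.** The average of $\Delta_\infty$ consists of direct terms. Indeed, $t_{k_*}=\langle v,x\rangle$ with $v=k_*^{-1}\sum_i\langle g_i,\xi\rangle g_i$. We have $\|v\|_\infty\le\omega\sqrt d$, and $|t_{k_*}|\le N^{K+1}$ by Item 3.

For the other levels, the first layer stores the $y_i$, and we extract their digits with size $\tilde O(k_*)$. Fix $k\in[\omega^2,k_*]$, and consider the average of $\cos(\bar t_k+\theta)$ over the $M_k$ samples of level $k$. In (4), split each $\psi_m$ into
$$p_m=\lceil2C_1\ell\omega/\sqrt m\,\rceil$$
equal parts, and list the parts in order of decreasing $m$. By (6), each part has absolute value at most $\frac12$ at a good $x$. Since $\omega\le\sqrt k$,
$$p=\sum_{\omega\le m\le k}p_m=O(\ell\sqrt\omega),\qquad S=\sum_{\omega\le m\le k}3Bm\,p_m=O(\ell k+\ell^2\omega\sqrt k)=O(\ell^2k).$$
Apply Lemma 4 with $L=\lceil D/\sqrt\omega\rceil$ and $R=N^8$. We have $\lceil M_k/L\rceil\le\lceil N/k\rceil$ and $pL=\tilde O(D)$, so the size is $\tilde O(N)$ and the depth is $\tilde O(D)$. When $k>\omega^2$, the same bounds hold for the average of $\cos(\bar t_{k/2}+\theta)$ over these samples.

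There are $O(\ell)$ such subnetworks. At a good $x$, each is within $2N^{-2}$ of the corresponding average in $\tilde h$. We carry their outputs, and the average of $\Delta_\infty$, to a common last layer and add them with the appropriate signs. This costs a further $\tilde O(D)$ in size and proves Proposition 1. ∎

### 6.4 Summing over Frequency Bands

Normalize $\|f\|_K=1$. Split (1) into the band $\|\xi\|\le1$, indexed by $\omega=1$, and the bands $\omega/2<\|\xi\|\le\omega$ for powers of two $2\le\omega\le2N^K$. There are $O(\ell)$ bands. Band $\omega$ has $\nu$-mass at most $2\omega^{-1/K}$, and the frequencies left over have mass at most $1/N$.

Apply Proposition 1 to each normalized band, and add the networks weighted by the masses. Since $2/(\kappa K)\le1$,
$$\omega^{-2/K}\min(1,\omega^\kappa/D)\le\omega^{-2/K}(\omega^\kappa/D)^{2/(\kappa K)}=D^{-2/(\kappa K)} .$$
By the triangle inequality, the loss is $\tilde O(N^{-1}D^{-2/(\kappa K)})$. For a universal $c_0$ and $N$ large in terms of $K$, the size is at most $N\log^{c_0}N$ and the depth is at most $D\log^{c_0}N$.

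Now let $N$ and $D$ be as in Theorem 1.

- If $N$ is bounded in terms of $K$, the zero network suffices, since $|f|\le1$ and $D\le N$.
- If $N$ is large and $D\ge\log^{c_0}N$, run the construction with $N'=\lfloor N/\log^{c_0}N\rfloor$ and $D'=\lfloor D/\log^{c_0}N\rfloor$. Since $\mathbb G_{N'}\subseteq\mathbb G_N$, the result is a lean $(N,D)$-network with the claimed loss.
- If $D<\log^{c_0}N$, Theorem 4 with depth $\lfloor K/2\rfloor+1\le D$ gives loss $O(1/N)$. This suffices when $c\ge c_0$.

This proves Theorem 1 and Theorem 3(a). ∎

## 7 Proofs of the Lower Bounds

### 7.1 Proof of Theorem 2

We use the familiar fact that a network is constant along the kernel of its first weight matrix. Let $\epsilon_j=1$ for $j\le2N$ and $\epsilon_j=-1$ for $2N<j\le d$, and put
$$f(x)=\frac1d\sum_{j=1}^d\epsilon_j\cos(\sqrt d\,x_j).$$
Then $\|f\|_K^2=(1+d^{1/(2K)})^2\le16N^{1/K}$. All expectations below are over $x\sim\mu$.

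**A function orthogonal to the network.** Let $W$ be the first weight matrix of $\hat f$. It has rank at most $N$. Hence $\ker W$ contains $N$-dimensional subspaces $E_+$ and $E_-$ supported on the first and the last $2N$ coordinates, respectively. Let $P_\pm$ be the orthogonal projections onto them, and put
$$A=P_+-P_-,\qquad q(x)=x^\top Ax .$$
Then $\operatorname{tr}A=0$ and $\operatorname{tr}A^2=\sum_j\epsilon_jA_{jj}=d/2$.

Take an orthogonal map that exchanges $E_+$ and $E_-$ and fixes $(E_++E_-)^\perp$ pointwise. It preserves $\mu$ and $\hat f$, and it changes the sign of $q$. Therefore $\mathbb E[\hat fq]=0$.

**Its correlation with $f$.** Put $m=(d+2)(d+4)$. The uniform measure on the unit ball has the moments
$$\mathbb Ex_1^4=\frac3m,\quad\mathbb Ex_1^2x_2^2=\frac1m,\quad\mathbb Ex_1^6=\frac{15}{m(d+6)},\quad\mathbb Ex_1^4x_2^2=\frac3{m(d+6)} .$$
Diagonalizing $A$ gives $\mathbb Eq^2=2\operatorname{tr}A^2/m=d/m$.

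Let $\gamma=\mathbb E[(x_1^2-x_2^2)\cos(\sqrt d\,x_1)]$. By symmetry and $\operatorname{tr}A=0$, we have $\mathbb E[q\cos(\sqrt d\,x_j)]=A_{jj}\gamma$. Hence $\mathbb E[fq]=\gamma/2$. The bound $|\cos t-1+t^2/2|\le t^4/24$ gives
$$\Big|\gamma+\frac dm\Big|\le\frac{d^2}{24}\cdot\frac{18}{m(d+6)}\le\frac{3d}{4m},$$
so $|\gamma|\ge d/(4m)$. By Cauchy–Schwarz and $m\le3d^2$,
$$\|f-\hat f\|_\mu^2\ge\frac{(\gamma/2)^2}{\mathbb Eq^2}\ge\frac d{64m}\ge\frac1{768N}\ge2^{-14}\|f\|_K^2N^{-1-1/K}.\qquad∎$$

### 7.2 Proof of Theorem 3(b)

We compare packing numbers, as in [9, 10], but we choose the dimension according to the depth. We use two published bounds.

- A fixed ReLU architecture with $W\ge2$ real parameters and $D$ layers has pseudo-dimension $O(WD\log W)$ [19].
- In a class of $[-1,1]$-valued functions of pseudo-dimension at most $P$, where $P\ge1$, every $\delta$-separated subset in $L^2(\mu)$ has at most $(2/\delta)^{O(P)}$ elements, for $0<\delta\le1$ [20].

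Put $\ell=\lceil\log N\rceil$, $d=160D\ell$, $a=\sqrt{40\ell}$ and $M=C_2N\ell^2$, where the universal integer $C_2$ is chosen below. We take $N$ so large that $M,d\le N^2$. Let $\mu$ be uniform on $\{\pm d^{-1/2}\}^d$. This measure is well-spread.

**Many separated targets.** A Hamming ball of radius $d/4$ fills at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. Greedy selection therefore gives a set $\mathcal C\subset\{0,1\}^d$ of at least $e^{d/8}$ words with pairwise distance at least $d/4$. For $u\in\mathcal C$, let $e_u(x)=\cos(a\langle u,x\rangle)$. Then
$$\int e_ue_v\,d\mu=\frac12\prod_i\cos\frac{a(u_i-v_i)}{\sqrt d}+\frac12\prod_i\cos\frac{a(u_i+v_i)}{\sqrt d}.$$
All arguments lie in $[-1,1]$, where $0\le\cos t\le e^{-t^2/2}$. So $\|e_u\|_\mu^2\ge\frac12$, and for $u\ne v$ the inner product lies between $0$ and $e^{-a^2/8}\le N^{-5}$.

Since $e^{d/16}\ge N^{10}$, we can find $M$ disjoint subsets of $\mathcal C$, each of size $q=\lceil e^{d/16}\rceil$. Consider tuples $(u_1,\dots,u_M)$ with one word from each subset. At most $2^Mq^{M/2}$ tuples differ from a given one in fewer than $M/2$ places. So there are at least $(q/4)^{M/2}\ge e^{dM/64}$ tuples that pairwise differ in at least $M/2$ places. To each of them attach the target $f=M^{-1}\sum_je_{u_j}$.

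The difference of two targets involves between $M$ and $2M$ distinct functions $e_u$. Hence
$$\|f-f'\|_\mu^2\ge M^{-2}\big(M/2-4M^2N^{-5}\big)\ge\frac1{4M}.$$
Every target satisfies $\|f\|_K^2\le(1+(a\sqrt d)^{1/K})^2=O(\ell^2D^{1/K})$.

**Few separated networks.** Suppose that each target has a lean $(N,D)$-network with loss at most $1/(64M)$. Clip these networks to $[-1,1]$, which increases neither the loss nor the pseudo-dimension. We obtain at least $e^{dM/64}$ functions that are $1/(4\sqrt M)$-separated.

There are $\exp(O(Nd\ell^2))$ choices for the first layer. There are $\exp(O(N\ell))$ choices for the layer widths and the positions of the other nonzero weights. Each joint choice leaves at most $2N$ real parameters. By the two cited bounds, it accounts for at most $\exp(O(ND\ell^2))$ of the separated functions.

It follows that $dM/64\le CNd\ell^2$, with a universal $C$ that does not depend on $C_2$. This is false if $C_2>64C$. So some target has loss greater than $1/(64M)$ for every lean network. The bound on $\|f\|_K^2$ completes the proof. ∎

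## A Supplementary Material

### A.1 Triangle Waves and Digits: Proofs

*Proof of Lemma 1.* The map $u\mapsto\tau(mu)$ has $O(m)$ linear pieces on $[-1,1]$, so one layer of $O(m)$ units computes it there. Since $\tau(u)\equiv\pm u\pmod1$, we have $\tau(m\tau(u))=\tau(mu)$. Applying the map $D$ times to $t/m^D$ therefore gives $\tau(t)$. For the last claim take $m=2$. ∎

*Proof of Lemma 2.* Put $w=(y-2^{B-1})/\eta$. Then $\sigma(w+1)-\sigma(w)$ is the leading digit of $\lfloor y\rfloor$ unless $2^{B-1}-\eta<y<2^{B-1}$. For fixed $y$, this exception disappears when $\eta$ is small. Subtract $2^{B-1}$ times the digit and repeat, carrying along the digits already found. Each of the $B$ rounds has depth $O(1)$ and size $O(B)$. ∎

### A.2 Summing Cosines with Pisot Numbers: Proofs

*Proof of Lemma 3.* Let $P(T)=T^{n+1}-QT^n+1$. By Rouché's theorem, $P$ has $n$ roots in the open unit disc, counted with multiplicity. Let $Z$ be the set of these roots. Since $P(1)<0<P(Q)$, the remaining root $\beta$ lies in $(1,Q)$.

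For $z\in Z$ we have $z^n(Q-z)=1$, so
$$\frac1{2Q}\le|z|^n\le\frac2Q,\qquad|P'(z)|=|z|^{n-1}\,|(n+1)z-nQ|\ge\frac{nQ-n-1}{2Q}\ge1 .$$
Thus all roots are simple. The derivative $P'$ has only two distinct zeros, so by Rolle's theorem $P$ has at most three real roots. One of them is $\beta$, so $Z$ contains at least $L$ nonreal conjugate pairs.

The expression in Item 1 is a symmetric integer polynomial in the roots of the monic integer polynomial $P$. It is therefore an integer.

For Item 2, consider the interpolating polynomial
$$w(T)=\sum_{z\in Z}y_zz^{-n}\prod_{z'\in Z\setminus\{z\}}\frac{T-z'}{z-z'} .$$
It has degree less than $n$, and its coefficients are real by conjugate symmetry. Round them to the nearest integers to obtain $\tilde w$, and put $a(T)=T^n\tilde w(T)$. Then
$$|a(z)-y_z|\le|z|^n\cdot n/2\le n/Q .$$
Next, $\prod_{z'\ne z}|z-z'|=|P'(z)|/|z-\beta|\ge1/(2Q)$. Hence
$$|w(\beta)|\le n\cdot Q\cdot2Q\cdot(2Q)^{n-1}\cdot2Q\le n(2Q)^{n+2}.$$
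Rounding changes this value by at most $nQ^n$. Therefore $|a(\beta)|\le2n(2Q)^{2n+2}\le Q^{4n+5}\le Q^{6n}$. ∎

*Proof of Lemma 4.* Call $b\in\{0,1\}^{m_1}$ *admissible* if $|\phi_{ju}(b)|\le\frac12$ for all $j$ and $u$.

**Exponentials as products of affine functions.** Let $q=\lceil6\log R\rceil\le R$ and $E(w)=\sum_{e=0}^qw^e/e!$. For real $|t|\le\frac12$ we have $|E(\mathrm it)-e^{\mathrm it}|\le2^{-q}\le R^{-6}$. The coefficients of $E$ are positive and nonincreasing. By the Eneström–Kakeya theorem, its roots $\zeta_1,\dots,\zeta_q$ have modulus at least $1$. Since $E(0)=1$,
$$\prod_{u=1}^pE(\mathrm i\phi_{ju}(b))=\prod_{u=1}^p\prod_{e=1}^qA_{jue}(b),\qquad A_{jue}=1-\mathrm i\phi_{ju}/\zeta_e .$$
Each $A_{jue}$ is affine in $b_1,\dots,b_{m_u}$, with coefficients of modulus at most $R+1$. At admissible $b$ we have $|A_{jue}(b)|\ge\frac12$.

**Encoding a group.** Apply Lemma 3 with $Q=R^{12}$. Then $n\le4R$, and the encoding error $n/Q$ is at most $4R^{-11}$. Divide the indices $j$ into $G=\lceil M/L\rceil$ groups of at most $L$. Within a group, assign to each $j$ its own nonreal pair $\{z_j,\bar z_j\}\subset Z$. Attach the following data to the points of $Z$:

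- to $z_j$, the constant $c_j=-e^{\mathrm i\theta_j}/(16M)$ and the affine functions $A_{jue}$;
- to $\bar z_j$, the complex conjugates of these;
- to each unused point, the constant $0$ and affine functions identically equal to $1$.

Apply Item 2 of Lemma 3 to the vector of constants, and separately to each coefficient of each factor $(u,e)$. This gives integer polynomials $\hat c$ and $\hat a_{uei}$. For group $g$ and binary $b$, define
$$V_g(T)=\hat c(T)\prod_{u=1}^p\prod_{e=1}^q\Big(\hat a_{ue0}(T)+\sum_{i=1}^{m_u}\hat a_{uei}(T)\,b_i\Big)\in\mathbb Z[T].$$

Let $b$ be admissible. At any $z\in Z$, each affine factor differs from its intended value by at most $(S+1)\cdot4R^{-11}\le8R^{-10}$. This is a relative error of at most $16R^{-10}$, and there are $pq\le R^2$ factors. Including the $p$ Taylor errors, the product of the affine factors has relative error at most
$$\exp(16R^{-8}+R^{-5})-1\le2R^{-5}.$$
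Since $|c_j|\le\frac1{16}$, it follows that
$$\Big|V_g(z_j)-c_j\exp\Big(\mathrm i\sum_u\phi_{ju}(b)\Big)\Big|\le R^{-5}.$$
The conjugate estimate holds at $\bar z_j$, and $|V_g(z)|\le R^{-5}$ at unused points.

Put $V=\sum_gV_g(\beta)$. There are $Gn\le4R^2$ pairs $(g,z)$, so Item 1 of Lemma 3 gives
$$V\equiv-\sum_g\sum_{z\in Z}V_g(z)=\frac{h(b)}8+\delta\pmod1,\qquad|\delta|\le4R^{-3}.$$
The number $\frac14+\frac{h(b)}8+\delta$ lies in $[0,\frac12]$, where $\tau$ is the identity. Hence
$$\big|8\tau(V+\tfrac14)-2-h(b)\big|\le32R^{-3}\le1/R.\tag{7}$$

**The network.** For binary $b$, each factor of $V_g(\beta)$ has absolute value at most $(S+1)Q^{6n}$. So there is $H=O(pL\log^2R)$ such that $2^H$ bounds $|V|+1$ and the absolute value of every partial product.

For $|v|\le2^H$ and $b_i\in\{0,1\}$,
$$b_iv=\sigma\big(v-2^H(1-b_i)\big)-\sigma\big(-v-2^H(1-b_i)\big).$$
Thus two layers of size $O(m_u)$ multiply a stored partial product exactly by the factor $(u,e)$ and store the result. This count includes carrying $b_1,\dots,b_{m_u}$ forward. Later factors need no other bits, because the $m_u$ are nonincreasing.

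Running the groups in parallel computes $V$ with depth $O(pq)$ and size $O(GSq)$. A single use of Lemma 1 then computes $\tau(V+\frac14)$ with depth and size $O(H)$. Together with (7), this proves the lemma. ∎

### A.3 Proof of Theorem 4

Constants here depend only on $K$ and $D$. Normalize $\|f\|_K=1$. We may assume that $N$ is large, since otherwise the zero network suffices. Put $\rho=\sqrt{\log N}$ and $\omega=\omega(\xi)=\max(1,\|\xi\|)$. Then $\int\omega^{1/K}d\nu\le1$.

**A net of frequencies.** Consider the seminorm $|v|_\mu=(\int\langle v,x\rangle^2d\mu)^{1/2}$. A standard Gaussian vector $g$ satisfies $\mathbb E|g|_\mu\le1$. The dual Sudakov inequality [21] says that the Euclidean unit ball contains a $\delta$-net for this seminorm with at most $\exp(C(\mathbb E|g|_\mu)^2/\delta^2)$ points. Taking $\delta=C'/\rho$ with $C'$ large gives a net with at most $N^{1/4}$ points.

For $\|\xi\|\le\rho$, dilate this net by the least power of two that is at least $\omega$. Choose $\xi^*$ in the dilated net with $|\xi-\xi^*|_\mu\le C\omega/\rho$. Let $U^*$ be $U$ rounded down to a multiple of $1/\rho$. Define
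$$\chi_{\xi,U}(x)=-\tfrac\pi2\cos(\theta(\xi)-U)\,\Lambda(\langle\xi^*,x\rangle+U^*)$$
for $\|\xi\|\le\rho$, and $\chi_{\xi,U}=0$ otherwise.

The function $f_0=\int\mathbb E_U\chi_{\xi,U}\,d\nu$ is a linear combination of $O(\rho^2N^{1/4})$ triangle waves whose frequencies have norm at most $2\rho$. By Lemma 1, it is computed on the ball by $D$ layers with $O(\rho^3N^{1/4})\le N/2$ units.

**Sampling the remainder.** Put $\psi_{\xi,U}(x)=\Gamma(\langle\xi,x\rangle;\theta(\xi),U)-\chi_{\xi,U}(x)$. By (1) and (2), and because $\Lambda$ is bounded and $1$-Lipschitz,
$$f-f_0=\int\mathbb E_U\psi_{\xi,U}\,d\nu,\qquad\|\psi_{\xi,U}\|_\mu\le C\min(1,\omega/\rho).$$
By Lemma 1, $\psi_{\xi,U}$ is computed by $D$ layers with at most $n(\xi)=C\omega^{1/D}$ units, where we take $C\ge1$.

The measure $\omega^{1/K}n(\xi)^{-1}\nu(d\xi)$ has mass at most $1$. Draw $\xi$ from it and set $X=n(\xi)\omega^{-1/K}\psi_{\xi,U}$. With the remaining probability, set $X=0$. Then $\mathbb EX=f-f_0$, and the expected number of units in $X$ is at most $1$. Since $-2<1/D-2/K<0$,
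$$\mathbb E\|X\|_\mu^2\le C\sup_{\omega\ge1}\omega^{1/D-2/K}\min(1,\omega^2/\rho^2)=C\rho^{1/D-2/K}.$$

Average $\lfloor N/8\rfloor$ independent copies of $X$. By Markov's inequality, the average uses at most $N/2$ units with probability at least $3/4$. Also with probability at least $3/4$, its squared distance from $f-f_0$ is at most $C\rho^{1/D-2/K}/N$. Choose an outcome with both properties and add the network for $f_0$. ∎
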